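# How Many Rounds Does Continuous Simulation Optimization Need? A Minimax Characterization at All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous simulation optimization (CSO) when observations are collected in $B$ parallel rounds and the objective lies between polynomial envelopes of orders $\alpha\le\beta$. We determine the minimax budget for every fixed $B$, up to logarithmic factors and uniformly in the noise variance. Existing batched methods use a number of rounds that grows with the budget. We show that a constant number attains the fully sequential rate whenever $\alpha<\beta$, and we identify the smallest such number. It is three if $\beta\ge2\alpha$, whatever the dimension and the variance. As $\beta\downarrow\alpha$, it exhibits a variance dichotomy: it grows like $(1+\ln 2)\alpha/(\beta-\alpha)$ without noise, but only logarithmically in $1/(\beta-\alpha)$ with noise. Randomization is essential, since no deterministic algorithm attains the noiseless sequential rate in a fixed number of rounds.

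## 1 Introduction

In continuous simulation optimization (CSO), one maximizes a function that can be learned only by running a simulator. Algorithms are usually compared by the number of observations they need. On a parallel machine, elapsed time also depends on how often the algorithm must wait for results before choosing new solutions. We call each such stage a *round*.

Du and Hong (2026) studied objectives on $[0,1]^d$ whose optimality gap lies between multiples of $\|x-x^*\|^\beta$ and $\|x-x^*\|^\alpha$. For $\alpha<\beta$ and noise variance $\sigma^2$, they proved that the minimax error with budget $n$ is at least of order
$$\max\{(\sigma^2/n)^{1/(D+2)},\ n^{-1/D}\},\qquad D=d(1/\alpha-1/\beta).$$
The two terms form the *variance dichotomy*. The algorithm that nearly attains this bound descends a tree one level at a time. We ask how many rounds the bound really requires, and whether that number also depends on the variance.

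Consider $d=1$, $\alpha=1$, $\beta=2$ and $\sigma=0$, where the sequential rate is $n^{-2}$. Repeatedly refining a grid around the best solution gives errors $n^{-1},n^{-3/2},n^{-7/4},\dots$, which never reach $n^{-2}$. Suppose instead that we simulate $n$ random solutions. The best has a gap of about $\delta$, where $\delta$ is such that the $\delta$-optimal set has length about $1/n$. If $\delta\le n^{-2}$, we are done. Otherwise the optimum is within about $\sqrt\delta$ of this solution, and a second round with $\delta^{-1/2}\le n$ solutions isolates the $\delta$-optimal set. A third round covers that set with spacing $n^{-2}$. The algorithm does not know $\delta$, but it can try all dyadic values in parallel.

This example rests on a trade-off. A large near-optimal set is hard to search exhaustively, but it is easy to hit at random. We show that this trade-off determines the value of adaptivity. It leads to a two-step recursion that gives matching lower and upper bounds for every $B$ and every $\sigma$.

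### 1.1 Literature Review

The sequential lower bounds are due to Locatelli and Carpentier (2018) for unit variance and Du and Hong (2026) for general variance. Bartlett et al. (2019) attain them up to logarithmic factors. Wang et al. (2018) obtain local minimax rates with $O(\log n)$ epochs and show that nonadaptive sampling cannot attain them.

For cumulative regret, order $\log\log n$ batches are necessary and sufficient with finitely many arms (Perchet et al., 2016; Gao et al., 2019) and in Lipschitz bandits (Feng et al., 2022). The closest work is Liu et al. (2024), who treat the envelope class with $\alpha=\beta$. They obtain optimization error $\tilde O(n^{-1/2})$ in $O(\log\log n)$ rounds, and prove lower bounds for cumulative regret. Belitser et al. (2012) obtain optimal rates with a fixed number of stages under higher-order smoothness and a nonsingular Hessian, neither of which is assumed here. To our knowledge, neither the constant-round guarantee for $\alpha<\beta$ nor the minimax budget for a given $B$ was known.

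Several of our ingredients are standard. Hidden peaks on plateaus and nested cubes appear in Du and Hong (2026). Revealing one layer of a hard problem per round goes back to Nemirovski (1994). The quantile property of random search is classical (Brooks, 1958), and Han et al. (2023) use it in metric-space bandits. Our screening step is a form of the elimination used by Wang et al. (2018) and Feng et al. (2022).

Section 2 formulates the problem, and Section 3 gives three lemmas. Sections 4 and 5 establish the lower and upper bounds, which Section 6 combines. Section 7 gives examples and examines randomization, and Section 8 concludes. The proofs are in the Electronic Companion.

## 2 Problem Formulation

We maximize a Borel function $y$ on $\mathcal X=[0,1]^d$. Write $\|\cdot\|$ for the maximum norm and $|R|$ for the volume of a set $R$. Distances and diameters refer to this norm.

### 2.1 Shape Constraint

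**ASSUMPTION 1.** There is a maximizer $x^*$ such that the gap $g(x)=y(x^*)-y(x)$ satisfies
$$\tilde M\|x-x^*\|^\beta\le g(x)\le\|x-x^*\|^\alpha,\qquad x\in\mathcal X.$$

**ASSUMPTION 2.** Given the past and the chosen solutions, the observation errors in a round are independent, centered and $\sigma$-subgaussian.

Here $0<\alpha\le\beta<\infty$ and $\sigma\ge0$. The upper envelope constant has been scaled to one. We fix $0<\tilde M\le8^{-\alpha}2^{-\beta}$. Only the lower bounds use this restriction, which is implied by the condition $\tilde M\le2^{-4\beta-1}$ of Du and Hong. Let $\theta=\alpha/\beta$.

### 2.2 CSO Algorithms

In each round, a *$B$-round algorithm* chooses a list of solutions, with repetitions allowed, and receives one observation per entry. The list and its length may depend on earlier rounds and on internal randomness. After $B$ rounds and at most $n$ observations in total, the algorithm outputs some $\hat x\in\mathcal X$. It may use $\alpha,\beta,\tilde M$ and $\sigma$.

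### 2.3 Minimax Budget

Let $n_B(\epsilon,\sigma)$ be the smallest budget with which some $B$-round algorithm has $\mathbb E[g(\hat x)]\le\epsilon$ on every problem satisfying Assumptions 1 and 2. Define
$$\kappa(\delta)=\max\{1,\sigma^2/\delta^2\},\qquad \Psi_\infty(\epsilon,\sigma)=\epsilon^{-D}\kappa(\epsilon).$$
For $\alpha<\beta$, $\Psi_\infty$ is the sequential bound of Section 1 expressed as a budget. Throughout, $0<\epsilon\le1/2$. Constants $c,C>0$ may depend on $d,\alpha,\beta,\tilde M$ and $B$, but not on $\epsilon$ or $\sigma$.

## 3 Three Preliminary Lemmas

### 3.1 A Lemma on the Volume Recursion

For $w\ge\Psi_\infty$, set $v_{-1}=v_0=\epsilon^{d/\alpha}$. For $j\ge0$, define
$$\delta_j=\max\{\epsilon,v_j^{\beta/d}\},\qquad a_j=\max\{v_{j-1},\delta_j^{d/\alpha}\},\qquad v_{j+1}=\min\Big\{1,\frac{a_j\,w}{\kappa(\delta_j)}\Big\}.\tag{1}$$
Roughly, $v_j$ is the largest volume that can be searched in $j$ rounds of $w$ observations. Let
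$$\Psi_B(\epsilon,\sigma)=\min\{w\ge\Psi_\infty:\ v_B=1\}.$$

**LEMMA 1.** *The sequences $v_j$ and $\delta_j$ are nondecreasing in $j$, and $a_j\le v_{j+1}$. We have $\delta_0=\epsilon$, $\delta_j=v_j^{\beta/d}$ for $j\ge1$, and $a_j=\delta_j^{d/\alpha}$ for $j\le1$. The minimum defining $\Psi_B$ is attained, and for $K\ge1$,*
$$\Psi_B(\epsilon/K,\sigma)\le K^{d/\alpha+2}\Psi_B(\epsilon,\sigma).$$

### 3.2 Two Lemmas on Hard Problems

Take compact sets $\{x^*\}=F_{-1}\subseteq F_0\subseteq\dots\subseteq F_J=\mathcal X$ and numbers $0<\eta_0\le\dots\le\eta_J=1$. Our prototype objective is $y=-g$, where
$$g(x)=\max_{0\le j\le J}\ \min\{\eta_j,\operatorname{dist}(x,F_{j-1})\}^\alpha.\tag{2}$$
The $j$th benchmark flattens everything below height $\eta_j^\alpha$:
$$g_j(x)=\max\Big\{\eta_j,\ \max_{i>j}\min\{\eta_i,\operatorname{dist}(x,F_{i-1})\}\Big\}^\alpha .$$
It depends on the sets only through $F_j,\dots,F_J$.

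**LEMMA 2.** *If $\eta_j^\alpha\ge8^{-\alpha}(\operatorname{diam}F_j)^\beta$ for all $j \ge 0$, then (2) satisfies Assumption 1. Moreover, $0\le g_j-g\le\eta_j^\alpha$, and $g_j(x)=g(x)$ whenever $\operatorname{dist}(x,F_{j-1})\ge\eta_j$.*

For $\alpha\le1$, the function (2) is globally $\alpha$-Hölder with constant one. Thus our results also hold when the class is restricted to such objectives.

The next lemma compares two experiments with $N(0,\sigma^2)$ noise. In both, a random tuple $(g,\tilde g_1,\dots,\tilde g_B)$ is drawn first. The *real* experiment answers every round using $-g$. The *hybrid* experiment answers round $k$ using $-\tilde g_k$.

**LEMMA 3.** *Suppose $|g-\tilde g_k|\le\Delta_k$. Let $m_k$ be the expected number of round-$k$ observations in the hybrid experiment that are taken where $g\ne\tilde g_k$. Then the joint laws of the tuple and the output in the two experiments have total variation distance at most $\sum_k\sqrt{m_k/\kappa(\Delta_k)}$.*

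## 4 Lower Bound

We apply (2) to nested random cubes with volumes $v_j$. When $j+1$ rounds remain, the algorithm has learned at most $F_{j+1}$. The next round may reveal the plateau $F_j$. The peak on that plateau has volume of order $a_j$ and height at most $\delta_j$. Detecting it in the same round takes order $\kappa(\delta_j)v_{j+1}/a_j=w$ observations. A smaller budget therefore uncovers only one cube per round.

**PROPOSITION 1.** *If $n\le\Psi_B(\epsilon,\sigma)/(32\cdot12^dB^2)$, then every $B$-round algorithm has $\mathbb E[g(\hat x)]\ge8^{-\alpha}\epsilon/2$ on some problem with Gaussian noise.*

## 5 Upper Bound

Let $e_h=2^{-\alpha h}$. Partition $\mathcal X$ into nested dyadic cells, of side $2^{-h}$ at level $h$. Take $w=\Psi_B$ in (1), and let $h_j$ be the smallest $h\ge0$ with $e_h\le\delta_j$. Define
$$Q(z,h)=\{x\in\mathcal X:\|x-z\|\le2(8e_{h-1}/\tilde M)^{1/\beta}\}.$$
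There is a constant $A\ge1$ such that $|Q(z,h)|\le Ae_h^{d/\beta}$ and $Q(z,h)$ meets at most $Ae_h^{-D}$ cells of level $h$.

Let $L=\lceil C_0\ln(1/\epsilon)\rceil$ for a sufficiently large constant $C_0$. A *level-$h$ estimate* at a solution is the mean of $\lceil2L\kappa(e_h)\rceil$ fresh observations there.

**Procedure Search$(R,j)$**, called when $j+1$ rounds remain.

1. *Explore (one round).* Draw $\lceil2^dALv_{j+1}/a_j\rceil$ independent uniform solutions from $R$ and compute their level-$h_j$ estimates. Let $z$ have the largest estimate. If $j=0$, declare $z$ a finalist.
2. *Zoom.* If $j\ge1$, call Search$(Q(z,h_j),j-1)$.
3. *Screen (one further round).* If $j\ge2$, do the following for each $h=0,\dots,h_j$.
   - Form the pieces $P\cap R$ of positive volume, where $P$ is a level-$h$ cell meeting $Q(z,h)$.
   - Compute level-$h$ estimates at $L$ independent uniform solutions in each piece.
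   - Keep a piece if all its estimates are within $3e_h$ of the largest estimate in this screening.
   - Call Search$(R_h,j-2)$, where $R_h$ is the union of the kept pieces. Omit the call if $R_h$ is empty.

The algorithm calls Search$(\mathcal X,B-1)$, runs all branches in parallel, and outputs the finalist with the largest estimate. It uses $B$ rounds.

If the near-optimal part of $R$ is large, Step 1 hits it and Step 2 makes progress. If it is small, one of the screenings isolates it. These alternatives correspond to the two terms in $a_j$.

**PROPOSITION 2.** *The algorithm uses at most $C\ln^{B+2}(1/\epsilon)\,\Psi_B(\epsilon,\sigma)$ observations and has $\mathbb E[g(\hat x)]\le11\epsilon$ on every problem.*

## 6 Overall Bound and Variance Dichotomy

The two propositions, with the rescaling inequality of Lemma 1, give the following result.

**THEOREM 1.** *For every $B\ge1$, every $\sigma\ge0$ and every $\epsilon\le8^{-\alpha-1}$,*
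$$c\,\Psi_B(\epsilon,\sigma)\le n_B(\epsilon,\sigma)\le C\ln^{B+2}(1/\epsilon)\,\Psi_B(\epsilon,\sigma).$$

Since $\kappa=1$ on $[\sigma,\infty)$, we have $\Psi_B(\epsilon,\sigma)=\Psi_B(\epsilon,0)$ for $\epsilon\ge\sigma$. The deterministic-like initial phase therefore occurs for every $B$.

To obtain rates, let $p=0$ in the noiseless case and $p=2$ for fixed $\sigma>0$. Put $\lambda=p\alpha/d$. For $b\ge1+\lambda-\theta$, define
$$u_0=1,\quad u_1=(1+\lambda-b)_+,\quad u_{j+1}=\big(\min\{u_{j-1},u_j/\theta\}+\lambda u_j/\theta-b\big)_+.\tag{3}$$

**COROLLARY 1.** *For fixed $\sigma$, the minimax $B$-round error is $n^{-1/E_B}$ up to logarithmic factors, where*
$$E_B=\frac d\alpha\min\{b\ge1+\lambda-\theta:\ u_B=0\}.$$
*In particular, $E_1=d/\alpha+p$ and $E_2=(d/\alpha+p)^2/(d/\alpha+d/\beta+p)$.*

### 6.1 Number of Rounds When $\alpha<\beta$

Let $S=\alpha/(\beta-\alpha)$, and let $B_p^*$ be the smallest $B$ with $E_B=D+p$. With fewer than $B_p^*$ rounds, the error is polynomially larger than the sequential rate.

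**THEOREM 2.** *Suppose $\alpha<\beta$.*

*(i) For all $\epsilon$ and $\sigma$, the smallest $B$ with $\Psi_B=\Psi_\infty$ lies between $3$ and $2\lceil S\rceil+1$. It equals $3$ if and only if $\beta\ge2\alpha$, and it is nonincreasing in $\sigma$.*

*(ii) With $i=\lfloor\alpha^2/(\beta^2-\alpha^2)\rfloor+1$,*
$$B_0^*=2i+1+\max\Big\{0,\Big\lceil\frac{\ln(S/i)}{\ln(\beta/\alpha)}\Big\rceil\Big\}.$$

*(iii) As $\beta\downarrow\alpha$ with $\alpha$ and $d$ fixed,*
$$B_0^*\sim(1+\ln2)\,S,\qquad B_2^*=\frac{\ln S}{\ln(1+2\alpha/d)}+O(1).$$

Noise thus raises the required budget but can lower the required number of rounds. A noisy problem needs a budget large enough for many replications at the final accuracy. Early rounds need fewer replications, so they can spend that budget on many more solutions.

### 6.2 Number of Rounds When $\alpha=\beta$

Here (3) becomes $u_{j+1}=((1+\lambda)u_j-b)_+$. Solving it gives
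$$E_B=\frac{d}{\alpha B}\quad(\sigma=0),\qquad E_B=\frac{2}{1-(1+2\alpha/d)^{-B}}\quad(\sigma>0).$$
No fixed $B$ attains the sequential rate, which is exponential without noise and $n^{-1/2}$ with noise. A constant number of rounds therefore suffices exactly when $\alpha<\beta$.

## 7 Numerical Illustration and Additional Insights

The following values are computed from (3) for $\alpha=1$ and $d=2$.

| $\beta$ | 2 | 1.5 | 1.1 | 1.01 |
|---|---|---|---|---|
| Rounds needed without noise, $B_0^*$ | 3 | 5 | 19 | 171 |
| Rounds needed with noise, $B_2^*$ | 3 | 4 | 6 | 10 |

For $d=1$, $\alpha=1$ and $\beta=2$, the rates with one, two and three rounds are $n^{-1},n^{-3/2},n^{-2}$ without noise. With noise they are $n^{-1/3},n^{-7/18},n^{-2/5}$. Further rounds do not improve either exponent.

A large near-optimal set can avoid any predictable list of solutions. The next result shows that the random sampling in Section 5 cannot be removed.

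**THEOREM 3.** *Suppose $\alpha<\beta$ and $\sigma=0$. For fixed $B$, the minimax error of deterministic $B$-round algorithms is of order $n^{-(1-\theta^B)/D}$.*

For every $B\ge B_0^*$, randomization therefore gives a polynomial improvement.

## 8 Conclusion

We have characterized the minimax budget of CSO for every fixed number of rounds and every noise level, up to logarithmic factors. When the envelope orders differ, a constant number of rounds is as effective as full adaptivity. That number is governed by the envelope orders and can be far smaller with noise than without. We have not optimized the logarithmic factors, and our algorithm uses the envelope parameters and a bound on the noise.

## References

Bartlett, P. L., V. Gabillon, M. Valko. 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*.

Belitser, E., S. Ghosal, H. van Zanten. 2012. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics* 40(6).

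Brooks, S. H. 1958. A discussion of random methods for seeking maxima. *Operations Research* 6(2).

Du, J., L. J. Hong. 2026. Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective. arXiv:2604.13965.

Feng, Y., Z. Huang, T. Wang. 2022. Lipschitz bandits with batched feedback. *NeurIPS*.

Gao, Z., Y. Han, Z. Ren, Z. Zhou. 2019. Batched multi-armed bandits problem. *NeurIPS*.

Han, C., Y. Feng, T. Wang. 2023. From random search to bandit learning in metric measure spaces. arXiv:2305.11509.

Liu, Y., Y. Shu, T. Wang. 2024. Batched stochastic bandit for nondegenerate functions. arXiv:2405.05733.

Locatelli, A., A. Carpentier. 2018. Adaptivity to smoothness in X-armed bandits. *COLT*.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10(4).

Perchet, V., P. Rigollet, S. Chassang, E. Snowberg. 2016. Batched bandit problems. *Annals of Statistics* 44(2).

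Wang, Y., S. Balakrishnan, A. Singh. 2018. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.

---

# Electronic Companion

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Since $v_0^{\beta/d}\le\epsilon$, we have $\delta_0=\epsilon$. Since $w\ge\Psi_\infty$, we have $v_1\ge\epsilon^{d/\beta}\ge v_0$.

Suppose $v_j\ge\epsilon^{d/\beta}$. Then $\delta_j=v_j^{\beta/d}$ and $w\ge\delta_j^{-D}\kappa(\delta_j)$, so $v_{j+1}\ge\delta_j^{d/\alpha-D}=v_j$. Induction proves monotonicity and the formula for $\delta_j$. The inequality $a_j\le v_{j+1}$ follows from $a_j\le1$ and $w\ge\kappa(\delta_j)$. For $j\le1$, we have $v_{j-1}=\epsilon^{d/\alpha}\le\delta_j^{d/\alpha}$.

The update (1) is continuous and nondecreasing in $(v_{j-1},v_j,w)$. Also $v_1=1$ at $w=\epsilon^{-d/\alpha}\kappa(\epsilon)$. Hence the minimum is attained.

Finally, replace $(\epsilon,w)$ by $(\epsilon/K,K^{d/\alpha+2}w)$. Because $\kappa(\epsilon/K)\le K^2\kappa(\epsilon)$, the constraint $w\ge\Psi_\infty$ is preserved and $v_1$ does not decrease. The later updates do not otherwise involve $\epsilon$, so no $v_j$ with $j\ge1$ decreases. ∎

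### A.2 Proof of Lemma 2

Every $F_{j-1}$ contains $x^*$, which gives the upper envelope.

For the lower envelope, let $r=\|x-x^*\|>0$, and let $j\ge0$ be the smallest index with $r\le2\operatorname{diam}F_j$. Then
$$\operatorname{dist}(x,F_{j-1})\ge r-\operatorname{diam}F_{j-1}\ge r/2,\qquad \eta_j^\alpha\ge8^{-\alpha}(r/2)^\beta.$$
Since $r\le1$, it follows that $g(x)\ge8^{-\alpha}(r/2)^\beta\ge\tilde Mr^\beta$.

The terms of (2) with index at most $j$ are bounded by $\eta_j^\alpha$. Term $j$ equals this bound when $\operatorname{dist}(x,F_{j-1})\ge\eta_j$. This proves the claims about $g_j$. ∎

### A.3 Proof of Lemma 3

Use the same tuple and the same internal randomness in both experiments, and couple the observations maximally, round by round.

Suppose the histories agree before round $k$. Let $X_k$ count the entries of that round at which $g\ne\tilde g_k$. The conditional total variation distance is at most $\min\{1,X_k\}\le\sqrt{X_k}$. If $\sigma>0$, Pinsker's inequality also bounds it by $\sqrt{X_k\Delta_k^2/(4\sigma^2)}$. It is therefore at most $\sqrt{X_k/\kappa(\Delta_k)}$.

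By Jensen's inequality under the hybrid law, the first disagreement occurs in round $k$ with probability at most $\sqrt{m_k/\kappa(\Delta_k)}$. Summing over $k$ completes the proof. ∎

## B Proof of Proposition 1

Let $\eta_0=\epsilon^{1/\alpha}/8$.

**Case 1: $\Psi_B>2\Psi_\infty$.** Take $w=\Psi_B/2$. Then $v_B<1$, so $v_{j+1}=a_jw/\kappa(\delta_j)$ for all $j<B$. Set
$$\ell_{-1}=0,\qquad \ell_j=v_j^{1/d}\ \ (0\le j<B),\qquad \ell_B=1,$$
and let $\eta_j=\delta_j^{1/\alpha}$ for $1\le j<B$, with $\eta_B=1$.

Starting from $F_B=\mathcal X$, choose $F_{j-1}$ uniformly among the axis-parallel cubes of side $\ell_{j-1}$ contained in $F_j$. Lemmas 1 and 2 show that (2) satisfies Assumption 1.

Fix $x$ and condition on $F_{j+1},\dots,F_B$. In each coordinate, the offset of $F_{j-1}$ within $F_{j+1}$ is a sum of independent uniform variables on $[0,\ell_{j+1}-\ell_j]$ and $[0,\ell_j-\ell_{j-1}]$. If $\ell_{j-1}\le\ell_{j+1}/2$, this sum has density at most $4/\ell_{j+1}$. Hence
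$$\mathbb P\{\operatorname{dist}(x,F_{j-1})<\eta_j\}\le\Big(\frac{4(\ell_{j-1}+2\eta_j)}{\ell_{j+1}}\Big)^d\le\frac{12^da_j}{v_{j+1}}=\frac{12^d\kappa(\delta_j)}{w}.\tag{4}$$
If $\ell_{j-1}>\ell_{j+1}/2$, the first bound exceeds one, so (4) still holds.

In the hybrid experiment, answer round $B-j$ using $-g_j$, for $j=B-1,\dots,0$. The solutions chosen for this round depend on the cubes only through $F_{j+1},\dots,F_B$. Thus (4) and Lemma 2 give $m_{B-j}\le12^dn\kappa(\delta_j)/w$, with $\Delta_{B-j}=\delta_j$. By Lemma 3, the two experiments differ by at most $B\sqrt{12^dn/w}\le1/4$.

In the hybrid experiment, $x^*$ is uniform on $F_0$ given the cubes $F_0,\dots,F_B$ and the output. Therefore
$$\mathbb P\{\|\hat x-x^*\|<\eta_0\}\le(2\eta_0/\ell_0)^d\le1/4.$$
In the real experiment this probability is at most $1/2$. On the complementary event, $g(\hat x)\ge\eta_0^\alpha$. The error averaged over the cubes is thus at least $8^{-\alpha}\epsilon/2$, and some realization has at least this error.

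**Case 2: $\Psi_B\le2\Psi_\infty$.** Use (2) with $J=1$, a fixed cube $F_0$ of side $\epsilon^{1/\beta}$, and $x^*$ uniform in $F_0$. Lemma 2 applies. In the hybrid experiment, answer every round using $-g_0$, which does not depend on $x^*$.

Each simulated solution, and the output, lies within $\eta_0$ of $x^*$ with probability at most $4^{-d}\epsilon^D$. Lemma 3 with $\Delta_k=\epsilon$ bounds the distance between the experiments by $B\sqrt{n/\Psi_\infty}\le1/4$. The conclusion follows as in Case 1. ∎

## C Proof of Proposition 2

**Budget.** Each call makes at most $h_0+2$ further calls. There are therefore at most $B(h_0+2)^B$ explorations and screenings in total.

We have $2^{-\alpha}\delta_j<e_{h_j}\le\delta_j$ and $a_j\le v_{j+1}$. Hence an exploration costs at most
$$CL^2\kappa(\delta_j)\,v_{j+1}/a_j\le CL^2w.$$
A screening costs at most $CL^2e_h^{-D}\kappa(e_h)\le CL^2\Psi_\infty\le CL^2w$. Since $h_0$ and $L$ are $O(\ln(1/\epsilon))$, the budget bound follows.

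**A good event.** Let $G_h=\{g\le6e_h\}$. For a call Search$(R,j)$, call a level $h\in\{0,\dots,h_j\}$ *large* if $|R\cap G_h|\ge2^{-d}a_j$. Consider the following requirements.

1. Every level-$h$ estimate has error at most $e_h$.
2. In each call with $|R|\le Av_{j+1}$, the exploration hits $G_h$ for every large $h$.
3. In each level-$h$ screening, every piece with less than half its volume in $G_h$ receives a sample outside $G_h$.

Conditionally on the past, a single instance of these requirements fails with probability at most $2e^{-L}$, $e^{-L}$ and $2^{-L}$, respectively. There are at most $C(h_0+2)^{B+1}L\epsilon^{-d/\alpha}$ instances, where $C$ does not depend on $C_0$. For large $C_0$, all of them hold with probability at least $1-\epsilon$. We work on this event.

**Valid calls.** Let $P_h^*$ be the level-$h$ cell containing $x^*$, so that $g\le e_h$ on $P_h^*$. The lower envelope gives
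$$g(z)\le8e_{h-1}\ \Longrightarrow\ P_h^*\subseteq Q(z,h).\tag{5}$$
Call Search$(R,j)$ *valid* if $P_{h_j}^*\subseteq R$ and $|R|\le Av_{j+1}$. The initial call is valid. We show that every valid call either produces a finalist with gap at most $8\epsilon$ or makes another valid call.

**Case 1: level $h_j$ is large.** The exploration hits $G_{h_j}$, so $g(z)\le8e_{h_j}$. If $j=0$, then $z$ is the required finalist.

If $j\ge1$, then (5) gives $Q(z,h_j)\supseteq P_{h_j}^*\supseteq P_{h_{j-1}}^*$. Also $|Q(z,h_j)|\le A\delta_j^{d/\beta}=Av_j$. The call in Step 2 is therefore valid.

**Case 2: level $h_j$ is not large.** The set $R\cap G_{h_j}$ contains $P_{h_j}^*$, whose volume is at least $2^{-d}\delta_j^{d/\alpha}$. Hence $a_j=v_{j-1}>\delta_j^{d/\alpha}$, and Lemma 1 forces $j\ge2$.

Let $h$ be the smallest level that is not large. If $h\ge1$, the exploration hits $G_{h-1}$, so
$$g(z)\le6e_{h-1}+2e_{h_j}\le8e_{h-1}.$$
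If $h=0$, the bound $g(z)\le8e_{h-1}$ follows from $g\le1$. By (5), $P_h^*\cap R$ is one of the pieces in the level-$h$ screening.

Write $y^*=y(x^*)$. The estimates in that piece are at least $y^*-2e_h$, and no estimate in the screening exceeds $y^*+e_h$. The piece is therefore kept, and $R_h\supseteq P_{h_j}^*\supseteq P_{h_{j-2}}^*$.

Every sample in a kept piece has an estimate of at least $y^*-5e_h$, so it lies in $G_h$. By requirement 3, at least half of each kept piece lies in $G_h$. Consequently,
$$|R_h|\le2|R\cap G_h|<2^{1-d}v_{j-1}\le Av_{j-1},$$
and Search$(R_h,j-2)$ is valid.

The index $j$ decreases along valid calls, so some finalist has gap at most $8\epsilon$. All finalists have estimates accurate to $\epsilon$. The output thus has gap at most $10\epsilon$ on the good event. Since $g\le1$, the expected gap is at most $11\epsilon$. ∎

## D Proofs in Section 6

### D.1 Proof of Theorem 1

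Apply Proposition 1 with $4\cdot8^\alpha\epsilon$ in place of $\epsilon$, and Proposition 2 with $\epsilon/11$ in place of $\epsilon$. Lemma 1 converts the resulting bounds into constant multiples of $\Psi_B(\epsilon,\sigma)$. ∎

### D.2 Proof of Corollary 1

For $\sigma\in\{0,1\}$, we have $\kappa(\delta)=\delta^{-p}$ on $(0,1]$. The substitutions $w=\epsilon^{-bd/\alpha}$ and $v_j=\epsilon^{u_jd/\alpha}$ turn (1) into (3). Hence $\Psi_B=\epsilon^{-E_B}$.

For any other fixed $\sigma>0$, the function $\kappa(\delta)$ is within a constant factor of $\delta^{-2}$. The recursion depends on $w$ and $\kappa$ only through their ratio and is monotone. Thus $\Psi_B$ changes by at most a constant factor, and Theorem 1 gives the rate.

Finally, $u_1=0$ at $b=1+\lambda$. Since $u_1\le\theta$, we have $u_2=((1+\lambda)u_1/\theta-b)_+$. This first vanishes at $b=(1+\lambda)^2/(1+\lambda+\theta)$. ∎

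### D.3 Proof of Theorem 2

Take $w=\Psi_\infty$, and note that $d/\beta=SD$.

**(i)** Direct substitution gives
$$v_1=v_2=\epsilon^{SD}<1,\qquad v_3=\min\{1,\epsilon^{(S-1)D}\}.$$
Thus at least three rounds are needed. Three suffice exactly when $S\le1$, that is, when $\beta\ge2\alpha$.

For $\delta\ge\epsilon$, the ratio $w/\kappa(\delta)=\epsilon^{-D}\kappa(\epsilon)/\kappa(\delta)$ is at least $\epsilon^{-D}$ and is nondecreasing in $\sigma$. The first fact gives $v_{2k+1}\ge\min\{1,\epsilon^{(S-k)D}\}$, which equals one at $k=\lceil S\rceil$. The second shows that every $v_j$ is nondecreasing in $\sigma$.

**(ii)** For $\sigma\in\{0,1\}$, write $v_j=\min\{1,\epsilon^{(S-s_j)D}\}$. Until $s_j$ reaches $S$, recursion (1) reads
$$s_1=s_2=0,\qquad s_{j+1}=\max\{s_{j-1}+1,\ s_j/\theta\}+\lambda s_j/\theta.\tag{6}$$
Thus $B_p^*$ is the first $j$ with $s_j\ge S$.

Let $\lambda=0$. If $s_{2k}=(k-1)/\theta$ and $s_{2k+1}=k$, then
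$$s_{2k+2}=k/\theta,\qquad s_{2k+3}=\max\{k+1,\ k/\theta^2\}.$$
The last maximum equals $k+1$ whenever $k\le\theta^2/(1-\theta^2)$. By induction, $s_{2i+1}=i$ and
$$s_{2i}=(i-1)/\theta\le S/(1+\theta)<S.$$
Since $i>\theta^2/(1-\theta^2)$, the second term of the maximum in (6) dominates from then on. Hence $s_{2i+1+k}=i\theta^{-k}$ for $k\ge0$, which proves the formula.

**(iii)** As $\beta\downarrow\alpha$, we have $i\sim S/2$ and $\ln(\beta/\alpha)\sim1/S$. Part (ii) then gives $B_0^*\sim(1+\ln2)S$.

For $\lambda>0$, put $q=(1+\lambda)/\theta$. Recursion (6) gives $s_3=1$ and $(1+\lambda)s_j\le s_{j+1}\le1+qs_j$. Therefore
$$(1+\lambda)^{j-3}\le s_j\le q^j/\lambda,\qquad j\ge3.$$
Since $\ln q=\ln(1+\lambda)+O(1/S)$, the formula for $B_2^*$ follows. ∎

## E Proof of Theorem 3

**Upper bound.** Suppose $x^*$ is known to lie in a box with sides at most $\ell$. Simulate a regular grid of $\lfloor(n/B)^{1/d}\rfloor^d$ solutions in it. The best one has gap at most $\eta^\alpha$, where $\eta=C\ell n^{-1/d}$. The lower envelope then places $x^*$ in a box with sides at most $C\eta^\theta$. After $B$ rounds, the gap is at most
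$$Cn^{-(\alpha/d)(1+\theta+\dots+\theta^{B-1})}=Cn^{-(1-\theta^B)/D}.$$

**Lower bound.** Set $\ell_B=\eta_B=1$. For $j=B-1,\dots,0$, let
$$\eta_j=\tfrac12\ell_{j+1}(2Bn)^{-1/d},$$
and let $\ell_j$ be the largest power of $1/2$ not exceeding $\eta_j^\theta$. By induction, $\eta_j\le\eta_{j+1}$ and $\ell_j\le\ell_{j+1}$. Also $\eta_0^\alpha\ge cn^{-(1-\theta^B)/D}$.

We construct compact sets $F_j$, starting from $F_B=\mathcal X$. Each $F_j$ will occupy a fraction at least $1-(B-j)/(2B)$ of a closed dyadic cube of side $\ell_j$ that contains it.

When the algorithm chooses its solutions for round $B-j$, remove from $F_{j+1}$ the open cubes of radius $\eta_j$ around them. The removed volume is at most $\ell_{j+1}^d/(2B)$. Let $F_j$ be the part of the remainder in a subcube of side $\ell_j$ where its density is largest. This preserves the required fraction.

At each solution of this round, term $j+1$ of (2) is at least $\eta_j^\alpha$, while all terms of smaller index are at most $\eta_j^\alpha$. Its value is therefore determined by $F_j,\dots,F_B$. We return the corresponding observation, which later choices cannot change.

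After the last round, $|F_0|\ge\ell_0^d/2$. We can thus choose $x^*\in F_0$ with $\|x^*-\hat x\|\ge\ell_0/8\ge\eta_0/16$. Since $\eta_j^\alpha\ge\ell_j^\beta$, Lemma 2 shows that the resulting objective satisfies Assumption 1. It agrees with every observation returned, and $g(\hat x)\ge(\eta_0/16)^\alpha$. ∎
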